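# Sharp Convergence Rates for Nonlinear Representation Learning under Data-Architecture Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Kawaguchi, Zhang and Deng (2022) bounded the optimality gap of gradient descent by $O(1/\sqrt N)$, where $N$ counts the iterations at which the target lies in the column space of the model's Jacobian. Their constant contains the largest last-layer norm at those iterations, which can diverge during training. We determine what alignment guarantees when this norm is not assumed to be bounded. First, we give a necessary and sufficient condition on the alignment schedule for global convergence. If alignment holds with bounded coefficients on a fraction $p_k$ of the iterations in $[2^k,2^{k+1})$, the condition is $\sum_k\sqrt{p_k}=\infty$. Second, we find the worst-case rates for the squared loss. The rate is $(\log T)/T$ when every iteration is aligned, and $T^{-2\sqrt p/(1+\sqrt p)}$ when a fraction $p<1$ is aligned. We also obtain upper bounds for all convex losses. As an application, we derive a weight-decay rule that achieves $O(1/N)$ for the squared loss however the aligned iterations are spaced.

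## 1 Introduction

Deep networks learn their features from data (LeCun et al., 2015). An analysis of their training should therefore allow the Jacobian of the model to change substantially and to lose rank. Kawaguchi, Zhang and Deng (2022), abbreviated KZD below, introduced a framework that allows both. This paper asks how much alignment between data and architecture that framework needs, and how fast training then converges.

Given samples $((x_i,y_i))_{i=1}^n$, a model $f$ and a nonnegative loss $\ell$, consider
$$
\mathcal L(\theta)=\frac1n\sum_{i=1}^n\ell(f(x_i,\theta),y_i)=R(F(\theta)).
$$
Here $F(\theta)$ stacks the $n$ outputs, and $J(\theta)$ denotes its Jacobian. We compare $\mathcal L$ with $\mathcal L^*=R(y^*)$ for a fixed reference output $y^*$. For the squared loss we always take $y^*$ to be the stacked target $y$, so that $\mathcal L^*=0$.

**Definition 1.** The *alignment cost* at $\theta$ is
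$$
B(\theta)=\inf\{\|\beta\|:J(\theta)\beta=y^*\}\in[0,\infty].
$$

The *data-architecture alignment condition* of KZD says that $B(\theta)<\infty$.

Let $\theta_{t+1}=\theta_t-\eta\nabla\mathcal L(\theta_t)$, and let $w_t$ be the last-layer part of $\theta_t$. Write $\Delta_t=\mathcal L(\theta_t)-\mathcal L^*$, $B_t=B(\theta_t)$ and $\sigma=1-\eta L/2$, where $L$ is the smoothness constant. For a set $\mathcal T$ of aligned iterations, the main theorem of KZD gives
$$
\min_{t\in\mathcal T}\Delta_t\le\sqrt{\frac{\zeta\,\mathcal L(\theta_{\min\mathcal T})}{\sigma\eta|\mathcal T|}},
\qquad \zeta=4\max_{t\in\mathcal T}\max\{\|w_t\|^2,B_t^2\}. \tag{1}
$$
This is a rate only if $\zeta$ is controlled. The descent lemma gives just $\|w_t\|^2=o(t)$, and inserting this in (1) yields no rate even when $B_t$ is bounded.

Related analyses do not resolve this difficulty. Gradient dominance (Polyak, 1963) in the form $\Delta_t\le\tau\|\nabla\mathcal L(\theta_t)\|$ gives $O(1/T)$ (Csiba and Richtárik, 2017), and this is optimal (Masiha et al., 2026). These results need a fixed $\tau$, whereas alignment supplies $\tau=\|w_t\|+B_t$, and only at some iterations. The general criteria of Frei and Gu (2021) and Robin et al. (2022) also ask for an inequality that holds throughout training. Wang (2026) treats general architectures through a generically full-rank Jacobian, with contraction factors that depend on the iterates. Lyu and Li (2020) control norm and loss together, for homogeneous classifiers that already separate the data. Label-dependent bounds are known when the tangent kernel is nearly constant (Arora et al., 2019; Marreddy and Liu, 2026).

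Our contributions are as follows.

1. In Section 2.4.2, we characterize the sequences of alignment costs that force global convergence.
2. In Section 2.4.3, we prove last-iterate rates that depend on the last layer only through its initial norm. For the squared loss we prove matching lower bounds.
3. In Section 3, we modify gradient descent so that only the number of aligned iterations matters.

## 2 Understanding Dynamics via the Frequency of Alignment

We summarize the results in Section 2.1, give examples in Section 2.2 and discuss consequences in Section 2.3. Section 2.4 contains the formal statements.

### 2.1 Overview

We keep the structural assumption of KZD, which holds for every differentiable network with an affine last layer.

**Assumption 1** (Common model structure). The parameters split as $\theta=(w,u)$, with $F(w,u)=\partial_wF(w,u)\,w$ for all $(w,u)$.

Fix $B>0$. From now on, call iteration $t$ *aligned* if $B_t\le B$, and let $N_T$ be the number of aligned iterations $t<T$.

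**Theorem 1** (Informal version). *Under Assumption 1, gradient descent has the following properties.*

*(i) A schedule of aligned iterations forces global convergence if and only if $\sum_k\sqrt{p_k}=\infty$, where $p_k$ is its density in $[2^k,2^{k+1})$.*

*(ii) If every iteration is aligned, then $\Delta_T\le O((\log T)/T)$.*

*(iii) If a fraction $p\in(0,1)$ is aligned, then $\Delta_T\le O(T^{-\sqrt p})$ for convex losses, and $\Delta_T=O(T^{-2\sqrt p/(1+\sqrt p)})$ for the squared loss.*

*For the squared loss, the rates in (ii) and (iii) cannot be improved.*

### 2.2 Illustrative Examples

For the squared loss, the theorem gives the following worst-case behavior.

| Density of aligned iterations near time $t$ | Worst case |
|---|---|
| every iteration | $(\log T)/T$ |
| $1/4$ | $T^{-2/3}$ |
| $1/9$ | $T^{-1/2}$ |
| $1/25$ | $T^{-1/3}$ |
| $(\log t)^{-a}$, $0<a\le2$ | the loss tends to zero |
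| $(\log t)^{-a}$, $a>2$ | the loss can stay bounded away from zero |

The slowdown arises because the last layer can grow between aligned iterations while the features shrink. This changes the loss very little, but it weakens every later aligned step.

### 2.3 Implications

Under permanent alignment, Theorem 1 improves $T^{-1/2}$ to $(\log T)/T$ and removes $\max_t\|w_t\|$ from the bound. A linear model has the classical rate $O(1/T)$. The worst-case price of a moving representation is therefore exactly one logarithm.

Under intermittent alignment, counting aligned iterations is not enough. Inequality (1) remains correct, but its constant can diverge. For every $p<1/9$, the loss can decay more slowly than $1/\sqrt{N_T}$. It may fail to tend to zero even when $N_T\ge T/\log^3T$ for all large $T$.

### 2.4 Details and Formalization of Theorem 1

#### 2.4.1 Preliminaries

**Assumption 2.** The map $F$ is differentiable, and $R\ge0$ is convex and differentiable.

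**Assumption 3.** For each $t$, the gradient $\nabla\mathcal L$ is $L$-Lipschitz on the closed ball with center $\theta_t$ and radius $2\|\theta_{t+1}-\theta_t\|$.

KZD assume a Lipschitz gradient on the whole domain, which is stronger. We use the local form for both upper and lower bounds. Some localization is needed: for the squared loss, a Lipschitz gradient on the entire parameter space forces $\mathcal L$ to be independent of $u$ (Appendix A.1).

Set $\gamma=2$ for the squared loss and $\gamma=1$ otherwise.

Our lower bounds use only two samples and three parameters. A *test instance* consists of a target $y\in\mathbb R^2$, a function $h\in C^\infty(\mathbb R^2,\mathbb R^2)$ and an initial point, with
$$
F(w,u,v)=w\,h(u,v),\qquad \mathcal L=\tfrac12\|F-y\|^2,\qquad \min\mathcal L=0,
$$
such that gradient descent satisfies Assumption 3. Assumptions 1 and 2 then hold automatically.

#### 2.4.2 Global Optimality in the Limit

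We allow the alignment cost to vary arbitrarily. Let $I_k=\{2^k,\dots,2^{k+1}-1\}$. For a sequence $b_t\in(0,\infty]$ with $\inf_tb_t>0$, define
$$
\mathcal C(b)=\sum_{k\ge0}\ \inf_{\rho>0}\Big\{\frac{\rho^2}{2^k}+\sum_{t\in I_k}\frac1{(\rho+b_t)^2}\Big\}.
$$

**Theorem 2.** *Fix $L>0$ and $0<\eta<2/L$.*

*(i) If $\mathcal C(b)=\infty$, then every run satisfying Assumptions 1–3 and $B_t\le b_t$ for all $t$ has $\lim_t\mathcal L(\theta_t)\le\mathcal L^*$.*

*(ii) If $\mathcal C(b)<\infty$, then some test instance has $B_t\le b_t$ for all $t$ and $\lim_t\mathcal L(\theta_t)>0$.*

*(iii) Suppose $b_t=B$ on a set $\mathcal T$ and $b_t=\infty$ elsewhere, and put $p_k=2^{-k}|\mathcal T\cap I_k|$. Then $\mathcal C(b)=\infty$ if and only if $\sum_k\sqrt{p_k}=\infty$.*

Part (i) does not require the iterates to have a limit point.

#### 2.4.3 Global Optimality Gap at Each Iteration

The loss is nonincreasing, so only the case $\Delta_0>0$ is of interest.

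**Theorem 3.** *Suppose Assumptions 1–3 hold, $\Delta_0>0$ and $T\ge1$.*

*(i) If $\eta<2/L$ and every $t<T$ is aligned, then*
$$
\Delta_T\le\frac{2\|w_0\|^2+2\eta\Delta_0+B^2(2+\log T)}{\sigma^2\eta T}.
$$

*(ii) Let $\eta\le1/L$, $p\in(0,1)$ and $K\ge0$. If $N_t\ge pt-K$ for all $t\le T$ and $N_T\ge1$, then*
$$
\Delta_T\le C_p\,\Delta_0^{1-c}\left(\frac{\|w_0\|^2+B^2+(1+K)\eta\Delta_0}{\eta N_T}\right)^{c},
\qquad c=\frac{\gamma\sqrt p}{1+(\gamma-1)\sqrt p},
$$
*where $C_p$ depends only on $p$.*

For cross-entropy losses, KZD use the matrix of $\pm1$ labels. Taking $y^*$ to be $\log T$ times this matrix gives $\mathcal L^*=O(1/T)$ and multiplies the alignment cost by $\log T$. Parts (i) and (ii) then bound $\mathcal L(\theta_T)$ by $O(T^{-1}\log^3T)$ and $O((T^{-1}\log^2T)^{\sqrt p})$.

**Theorem 4.** *Fix $B,L>0$ and $0<\eta<2/L$.*

*(i) Some test instance has every iteration aligned and*
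$$
\limsup_{T\to\infty}\frac{\eta T\Delta_T}{B^2\log T}\ge\frac1{27648}.
$$

*(ii) For each $p\in(0,1)$, some test instance has $N_t\ge pt$ for all $t$ and $\Delta_T=\Theta(T^{-2\sqrt p/(1+\sqrt p)})$.*

All proofs are in Appendix A.

## 3 Application to the Design of a Training Framework

Each lower bound above relies on growth of the last layer. This suggests penalizing that layer in proportion to the current objective value.

### 3.1 Loss-Proportional Weight Decay

Choose $D\ge\max\{B,\|w_0\|\}$ and set $\Lambda_0=2\mathcal L(\theta_0)$. For $t\ge0$, define
$$
\Phi_t(\theta)=\mathcal L(\theta)+\frac{\Lambda_t}{2D^2}\|w\|^2,\qquad
\theta_{t+1}=\theta_t-\eta\nabla\Phi_t(\theta_t),\qquad
\Lambda_{t+1}=\Phi_t(\theta_{t+1}). \tag{2}
$$
All layers are trained at every step, and the method never tests for alignment. Decreasing a quadratic regularizer is a familiar device in convex optimization (e.g., Allen-Zhu and Hazan, 2016). Here the coefficient decreases only as the objective does, so long unaligned periods are harmless.

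### 3.2 Convergence Analysis

**Theorem 5.** *Suppose Assumptions 1–3 hold for the iterates (2), and $\eta\le1/(L+\Lambda_0/D^2)$. Count $N_T$ along these iterates. Whenever $N_T\ge1$,*
$$
\mathcal L(\theta_T)\le2\mathcal L^*+\frac{2D^2}{\eta N_T}.
$$

For the squared loss, any infinite set of aligned iterations now gives global convergence, at rate $O(1/N_T)$. By Theorems 2 and 4, plain gradient descent has neither guarantee.

## 4 Conclusion

We have characterized the alignment schedules that force global convergence, and found the worst-case rates for the squared loss at every positive density.

As in the main theorem of KZD, alignment is a hypothesis on the trajectory. Our lower bounds range over smooth feature maps and over schedules of a given density, so a particular architecture may converge faster. We do not know whether the exponent $\sqrt p$ is optimal for general convex losses. Stochastic gradients are left for future work.

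## Appendix A: Proofs

For gradient descent, write $g_t=\nabla\mathcal L(\theta_t)$ and $a_t=\nabla_w\mathcal L(\theta_t)$. We use the descent lemma: if $\nabla\mathcal L$ is $L$-Lipschitz on the segment $[\theta,\theta']$, then
$$
\mathcal L(\theta')\le\mathcal L(\theta)+\langle\nabla\mathcal L(\theta),\theta'-\theta\rangle+\tfrac L2\|\theta'-\theta\|^2.
$$
In particular,
$$
\Delta_t-\Delta_{t+1}\ge\sigma\eta\|g_t\|^2. \tag{3}
$$

### A.1 Basic Inequalities

Part (b) of the next lemma, with $\gamma=1$, is the key inequality of KZD; see also Kawaguchi et al. (2019).

**Lemma 1.** *(a) $F$ is linear in $w$. Hence $\mathcal L$ is convex in $w$.*

*(b) If $J(\theta)\beta=y^*$, then $\gamma(\mathcal L(\theta)-\mathcal L^*)\le\langle(w,0)-\beta,\nabla\mathcal L(\theta)\rangle$.*

*Proof.* The function $\phi(s)=F(sw,u)$ satisfies $s\phi'(s)=\phi(s)$. So $\phi(0)=0$, and $\phi(s)/s$ is constant for $s>0$. Thus $F(w,u)=\phi'(0)=\partial_wF(0,u)w$.

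The inner product in (b) equals $\langle F-y^*,\nabla R(F)\rangle$. This is at least $R(F)-R(y^*)$ by convexity, and it equals $2R(F)$ for the squared loss. ∎

For the squared loss, (a) gives $\mathcal L=\frac12w^\top A(u)w-\xi(u)^\top w+\text{const}$. Suppose $\nabla\mathcal L$ were globally Lipschitz. Letting $w$ grow in $\nabla_w\mathcal L$ shows that $A$ is constant. Doing the same in $\nabla_u\mathcal L$ shows that $\xi$ is affine. Since $\mathcal L\ge0$, the function $\xi$ is bounded and hence constant. This proves the remark after Assumption 3.

Whenever $B_t<\infty$, Lemma 1 gives
$$
\gamma\Delta_t\le\langle w_t,a_t\rangle+B_t\|g_t\|\le(\|w_t\|+B_t)\|g_t\|. \tag{4}
$$
If $\Delta_T>0$, then $\Delta_{t+1}^{-1}-\Delta_t^{-1}\ge(\Delta_t-\Delta_{t+1})/\Delta_t^2$ for $t<T$. With (3) and (4), this yields
$$
\frac1{\Delta_T}\ge\sigma\eta\sum_{t<T}\frac1{(\|w_t\|+B_t)^2}. \tag{5}
$$
This is the standard gradient-dominance recursion. The remaining work is to control $\|w_t\|$.

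### A.2 Proof of Theorem 2 (i) and (iii)

Suppose $\lim_t\Delta_t>0$. By (5), $\sum_t(\|w_t\|+b_t)^{-2}<\infty$. By (3), the numbers $e_j=(\sum_{t\in I_j}\|g_t\|^2)^{1/2}$ are square summable. Set
$$
\rho_k=1+\|w_1\|+\eta\sum_{j\le k}2^{j/2}e_j.
$$
Cauchy–Schwarz gives $\|w_t\|\le\rho_k$ on $I_k$. The sequence $2^{-k/2}\rho_k$ is a geometric sequence plus the convolution of $(\eta e_j)$ with $(2^{-j/2})_{j\ge0}$. It is therefore square summable, by Young's inequality. Using $\rho_k$ in the $k$-th infimum shows $\mathcal C(b)<\infty$, which proves (i).

In (iii), the $k$-th infimum is at most $\inf_\rho(2^{-k}\rho^2+2^kp_k\rho^{-2})=2\sqrt{p_k}$. Since $\rho^2\ge\frac12(\rho+B)^2-B^2$, it is at least $\sqrt{2p_k}-2^{-k}B^2$. ∎

### A.3 Proof of Theorem 3

**Part (i).** The claim is immediate if $\Delta_T\le\Delta_0/T$, so assume otherwise. For $t<T$, (4) and (3) give
$$
\begin{aligned}
\|w_{t+1}\|^2-\|w_t\|^2
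&\le2\eta(B\|g_t\|-\Delta_t)+\eta^2\|g_t\|^2
\le\Big(\frac{B^2}{2\Delta_t}+\eta\Big)\eta\|g_t\|^2\\
&\le\frac1\sigma\Big(\frac{B^2}2\log\frac{\Delta_t}{\Delta_{t+1}}+\eta(\Delta_t-\Delta_{t+1})\Big).
\end{aligned}
$$
Summing gives $\|w_t\|^2\le\|w_0\|^2+\sigma^{-1}(\frac12B^2\log T+\eta\Delta_0)$ for $t\le T$. Now apply (5), using $(\|w_t\|+B)^2\le2\|w_t\|^2+2B^2$ and $\sigma\le1$. ∎

In part (ii), the factor $\sigma$ in (3) would reduce the exponent. We avoid this with a two-point descent inequality. Such inequalities are known for convex objectives (Teboulle and Vaisbourd, 2023); the version below needs convexity only in $w$.

**Lemma 2.** *If $\eta\le1/L$, then $\Delta_t-\Delta_{t+1}\ge\frac\eta2(\|g_t\|^2+\|a_{t+1}\|^2)$.*

*Proof.* Let $\tilde\theta=\theta_{t+1}+\eta(a_{t+1},0)$. Convexity in $w$ gives
$$
\mathcal L(\tilde\theta)\ge\mathcal L(\theta_{t+1})+\eta\|a_{t+1}\|^2.
$$
Since $\|a_{t+1}-a_t\|\le L\eta\|g_t\|\le\|g_t\|$, we have $\|\tilde\theta-\theta_t\|\le\sqrt2\,\eta\|g_t\|$. Assumption 3 therefore applies, and
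$$
\mathcal L(\tilde\theta)\le\mathcal L(\theta_t)+\langle g_t,\tilde\theta-\theta_t\rangle+\frac{\|\tilde\theta-\theta_t\|^2}{2\eta}
=\mathcal L(\theta_t)+\frac\eta2\big(\|a_{t+1}\|^2-\|g_t\|^2\big).
$$
Combining the two bounds proves the lemma. ∎

**Part (ii).** The idea is that an aligned step either reduces the loss substantially or shrinks the last layer. We build a potential that balances this against growth at the other steps.

Assume $\Delta_T>0$, and put $\lambda=p^{-1/2}-1$, so that $1/c=1+\lambda/\gamma$. Let $E_t=\Delta_t+\frac\eta2\|a_t\|^2$. By Lemma 2, $E_t-E_{t+1}\ge\frac\eta2(\|g_t\|^2+\|a_t\|^2)$. Define
$$
G_t=\sqrt{(E_t-E_{t+1})/\eta},\qquad m_t=\langle w_t,a_t\rangle,\qquad \bar B=\sqrt2B+\sqrt{2\eta E_0}.
$$
Then $\|a_t\|\le G_t$ and $\|g_t\|\le\sqrt2G_t$. For $t\le T$ we also have $\eta\|a_t\|\le\sqrt{2\eta E_0}$. As $\gamma\le2$, (4) gives
$$
m_t\ge\gamma E_t-\bar BG_t\qquad\text{for aligned }t<T. \tag{6}
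$$

Next define
$$
\rho_t=\big(\|w_t\|^2+\eta E_t+\bar B^2/\lambda^2\big)^{1/2},\qquad
\psi_t=(\rho_t+\bar B)^2,\qquad
x_t=\frac{(\rho_t+\bar B)G_t}{\gamma E_t}.
$$
We have $\rho_{t+1}^2-\rho_t^2=-2\eta m_t+\eta^2(\|a_t\|^2-G_t^2)\le-2\eta m_t$. The function $P\mapsto(\sqrt P+\bar B)^2$ is concave and increasing, so
$$
\psi_{t+1}-\psi_t\le-2\eta m_t(\rho_t+\bar B)/\rho_t.
$$
Since $|m_t|\le\rho_tG_t$, every $t<T$ satisfies
$$
\frac{\psi_{t+1}-\psi_t}{\eta\gamma E_t}\le2x_t\le\lambda x_t^2+\frac1\lambda. \tag{7}
$$
At aligned $t$, (6) implies $x_t\ge1$. Using (6) again, together with $\bar B/\rho_t\le\lambda$, we get
$$
\frac{\psi_{t+1}-\psi_t}{\eta\gamma E_t}\le-2+\frac{2\bar B}{\rho_t}(x_t-1)\le\lambda x_t^2-(2+\lambda). \tag{8}
$$

Let $\kappa_t=\frac{\eta\gamma}{\lambda p}(N_t-pt+K)$, which is nonnegative for $t\le T$. Its increment is $\eta\gamma(2+\lambda)$ at aligned steps and $-\eta\gamma/\lambda$ at the others. These increments cancel the constants in (8) and (7). Because $E_{t+1}\le E_t$, the quantity $V_t=\psi_t+\kappa_tE_t$ obeys
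$$
V_{t+1}-V_t\le\eta\gamma E_t\lambda x_t^2
=\frac\lambda\gamma\,\psi_t\,\frac{E_t-E_{t+1}}{E_t}
\le\frac\lambda\gamma V_t\log\frac{E_t}{E_{t+1}}.
$$
Since $\log(V_{t+1}/V_t)\le(V_{t+1}-V_t)/V_t$, the potential $V_tE_t^{\lambda/\gamma}$ is nonincreasing.

At aligned $t$, the bound $x_t\ge1$ gives $E_t-E_{t+1}\ge\eta E_t^2/\psi_t$. By convexity of $E\mapsto E^{-1/c}$ and $c\le1$,
$$
E_{t+1}^{-1/c}-E_t^{-1/c}\ge\frac{\eta}{\psi_tE_t^{\lambda/\gamma}}\ge\frac\eta{V_0E_0^{\lambda/\gamma}}.
$$
The left side is nonnegative at all other steps. Summing gives
$$
\Delta_T\le E_T\le E_0^{1-c}\big(V_0/(\eta N_T)\big)^c.
$$
Finally, Lemma 2 and $\Delta_1>0$ give $E_0\le2\Delta_0$. Hence $V_0$ is at most $\|w_0\|^2+B^2+(1+K)\eta\Delta_0$ times a constant depending only on $p$. ∎

### A.4 Realizing a Prescribed Trajectory

Prescribing iterates and then interpolating an objective is a known route to lower bounds (Cartis et al., 2010). Here the interpolant must also be the squared loss of a model linear in $w$, with controlled alignment cost. The parameter $u$ acts as a clock, and $v$ provides alignment without ever moving.

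**Lemma 3.** *There are absolute constants $\epsilon_0\in(0,\frac1{10}]$ and $C_0$ with the following property. Let $0<\epsilon\le\epsilon_0$. Suppose that sequences $w_t,\Delta_t,s_t>0$, $M_t\ge1$ and $a_t\in\mathbb R$ satisfy, for all $t\ge0$:*

- *(R1) $w_{t+1}=w_t-a_t$, $\ \Delta_{t+1}=\Delta_t-a_t^2-s_t^2$, and $\sum_is_i=\infty$;*
- *(R2) $|a_t|\le M_ts_t$, $\ |M_{t+1}-M_t|\le\epsilon$, and $|a_{t+1}-a_t|+|s_{t+1}-s_t|\le\epsilon s_t/M_t^2$;*
- *(R3) $w_t\ge M_t^4/\epsilon$, and $\Delta_t+|w_ta_t|+M_ts_t\le\epsilon\sqrt{\Delta_t}$.*

*Then some test instance with $\eta=1$ and $L=C_0\epsilon$ has losses $\Delta_t$ and*
$$
B_t\le2+|w_ta_t-2\Delta_t|/s_t.
$$

*Proof.* All implied constants in this proof are absolute, and $\epsilon_0$ is taken sufficiently small. By (R3), each of $\Delta_t$, $|w_ta_t|$ and $M_ts_t$ is at most $\epsilon^2$. Put
$$
u_t=\sum_{i<t}s_i,\qquad \theta_t=(w_t,u_t,0),\qquad g_t=(a_t,-s_t,0),
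$$
so that $\theta_{t+1}=\theta_t-g_t$.

*Step 1: the objective.* With $x=w/w_j$, $d_j=\Delta_j-s_j(u-u_j)$ and $e_j=w_ja_j-\Delta_j+v$, let
$$
Q_j(w,u,v)=\tfrac12(x-1)^2+x\,[d_j+e_j(x-1)]=\tfrac12A_jw^2-H_jw+\tfrac12,
$$
where $A_j=(1+2e_j)/w_j^2$ and $H_j=(1+e_j-d_j)/w_j$. Then $Q_j(\theta_j)=\Delta_j$ and $\nabla Q_j(\theta_j)=g_j$.

Fix a smooth $\varphi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,\frac13]$ and to $1$ on $[\frac23,\infty)$. Set $Q=Q_0$ for $u\le0$, and
$$
Q=Q_j+\varphi\big((u-u_j)/s_j\big)(Q_{j+1}-Q_j)\qquad\text{for }u_j\le u\le u_{j+1}.
$$
Since $u_j\to\infty$, this defines a smooth function on $\mathbb R^3$. It equals $Q_j$ near $\theta_j$, and has the form $\frac12A(u,v)w^2-H(u,v)w+\frac12$.

*Step 2: localization.* Fix $t$, and write $M=M_t$ and $s=s_t$. Let $\theta=(w,u,v)$ lie in the ball $\mathcal B_t$ with center $\theta_t$ and radius $2\|g_t\|\le3Ms$. By (R2), all indices $i\ge0$ with $|i-t|\le8M$ have $M_i/M\in[\frac12,2]$, and consequently $s_i/s\in[\frac12,2]$.

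Choose $j$ with $u\in[u_j,u_{j+1})$, or $j=0$ if $u<0$. Then $|j-t|\le6M+1$. For $i\in\{j,j+1\}$ it follows that
$$
|u-u_i|+|v|=O(Ms),\qquad \|\theta-\theta_i\|=O(M^2s),\qquad 1/w_i=O(\epsilon/M^4). \tag{9}
$$

*Step 3: smoothness.* The only nonzero second derivatives of $Q_i$ are
$$
\partial_w^2Q_i=\frac{1+2e_i}{w_i^2},\qquad
\partial_w\partial_uQ_i=-\frac{s_i}{w_i},\qquad
\partial_w\partial_vQ_i=\frac{2w/w_i-1}{w_i}.
$$
By (9), they are $O(\epsilon/M^4)$ on the segment $[\theta_i,\theta]$. Taylor's theorem gives
$$
Q_i(\theta)=\Delta_i+\langle g_i,\theta-\theta_i\rangle+O(\epsilon s^2),\qquad \nabla Q_i(\theta)=g_i+O(\epsilon s).
$$
By (R1), the affine parts for $i=j+1$ and $i=j$ differ by $\langle g_{j+1}-g_j,\theta-\theta_{j+1}\rangle$. By (R2), $\|g_{j+1}-g_j\|=O(\epsilon s/M^2)$. So at $\theta$, the function $Q_{j+1}-Q_j$ is $O(\epsilon s^2)$ and its gradient is $O(\epsilon s)$.

The first two derivatives of the cutoff are $O(1/s)$ and $O(1/s^2)$. The product rule now gives $\|\nabla^2Q\|\le C_0\epsilon$ on $\mathcal B_t$.

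*Step 4: the features.* The inequality $A_i>H_i^2$ is equivalent to $2d_i>(e_i-d_i)^2$. It holds at $\theta$ for $i\in\{j,j+1\}$, because (9) and (R3) give
$$
d_i=(1+O(\epsilon^2))\Delta_i,\qquad |e_i|+|d_i|=O(\epsilon\sqrt{\Delta_i}).
$$
The set $\{(A,H):A>H^2\}$ is convex. Hence $A>H^2$ on the projection $\Omega$ of $\bigcup_t\mathcal B_t$ to the $(u,v)$-plane.

The set $\Omega$ is a locally finite union of closed discs, so it is closed, and it lies in $\{|v|\le\frac12\}$. Using a smooth cutoff, choose $h\in C^\infty(\mathbb R^2,\mathbb R^2)$ that equals $(H,\sqrt{A-H^2})$ near $\Omega$ and has $h(0,1)=(1,0)$. With $y=(1,0)$, the loss $\frac12\|wh-y\|^2$ vanishes at $(1,0,1)$ and equals $Q$ near every $\mathcal B_t$. We have obtained a test instance with iterates $\theta_t$.

*Step 5: alignment.* Let $r=w_ta_t-2\Delta_t$, so $|r|\le1$. At $\theta_t$ we have $F_1=1+r$, $F_2>0$, $\partial_uF_1=s_t$ and $\partial_vF_1=1$. The vector $\beta=(0,-r/s_t,1+r)$ therefore has $(J\beta)_1=1$. Moreover,
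$$
r=\langle g_t,\beta\rangle=\langle F-y,J\beta\rangle=r+F_2\,(J\beta)_2.
$$
So $J\beta=y$, and $\|\beta\|\le2+|r|/s_t$. ∎

**Scaling.** For $\varsigma>0$, replace $F(\theta)$ and $y$ by $\varsigma\eta^{-1/2}F(\theta/\varsigma)$ and $\varsigma\eta^{-1/2}y$. Gradient descent with step $\eta$ then has iterates $\varsigma\theta_t$, losses $\varsigma^2\Delta_t/\eta$ and alignment costs $\varsigma B_t$. The smoothness constant becomes $C_0\epsilon/\eta$. From now on we fix $\epsilon=\min\{\epsilon_0,\eta L/C_0\}$. It suffices to obtain the required alignment costs up to a constant factor.

**A common form.** In each construction below, we choose $z_t$ and $s_t$, set $a_t=2z_t\Delta_t/w_t$, and generate $w_t$ and $\Delta_t$ by (R1). Then
$$
w_{t+1}^2\ge w_t^2-4z_t\Delta_t, \tag{10}
$$
and the conclusion of Lemma 3 reads
$$
B_t\le2+2|1-z_t|\Delta_t/s_t. \tag{11}
$$

### A.5 Proof of Theorem 2 (ii)

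Choose $\rho_k>0$ such that $\sum_k2^{-k}\rho_k^2$ and $\sum_k\sum_{t\in I_k}(\rho_k+b_t)^{-2}$ are finite. Let $x_k$ be proportional to $\sum_j2^{-j}\rho_j^2\,2^{-|j-k|/2}$, normalized so that $\sum_kx_k=1$. Consecutive terms differ by a factor of at most $\sqrt2$.

Put $\mu_0=x_0$, $\mu_t=x_k$ for $t\in I_k$, and $\Gamma_t=1+\sum_{i<t}\mu_i$. For $t\in I_k$ we have $\Gamma_t\ge2^kx_k/3$; for $k\ge1$ this follows by summing over $I_{k-1}$. Hence $\Gamma_t\to\infty$, $\sum_t\mu_t^2/\Gamma_t<\infty$, and $\Gamma_t$ is at least a fixed multiple of $\rho_k^2$ on $I_k$.

The last fact gives $\sum_t(\sqrt{\Gamma_t}+b_t)^{-2}<\infty$. For $\mathcal A=\{t:b_t^2\le\Gamma_t\}$, we conclude that
$$
\sum_{t\in\mathcal A}\Gamma_t^{-1}<\infty,\qquad \sum_{t\notin\mathcal A}b_t^{-2}<\infty.
$$
By Kronecker's lemma, $n_t=|\mathcal A\cap[0,t)|$ is $o(\Gamma_t)$. Choose $K_0$ with $6n_t+2\le\Gamma_t+K_0$ for all $t$.

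Set $z_t=1$ on $\mathcal A$ and $z_t=-\mu_t$ elsewhere, so that $\sum_tz_t^2/\Gamma_t<\infty$. Let $\delta=\epsilon^2/32$. For $W>0$ define
$$
\alpha_t=\frac{2|z_t|\sqrt\delta}{\sqrt{W+\Gamma_t}},\qquad
\hat s_t=\frac{8\alpha_t}\epsilon+\frac1W\Big(\frac1{t+1}+\frac{\mathbf 1\{t\notin\mathcal A\}}{b_t}\Big),\qquad
s_t=\sup_{i\ge0}\frac{\hat s_i}{(1+\epsilon/2)^{|i-t|}}.
$$
Then $\sum_ts_t=\infty$ and $|s_{t+1}-s_t|\le\epsilon s_t/2$. Also $\sum_ts_t^2=O(1/\epsilon)\sum_t\hat s_t^2$, which tends to zero as $W\to\infty$ by dominated convergence. Fix $W$ such that
$$
\sum_t(\alpha_t^2+s_t^2)\le\delta^2,\qquad \delta W\ge\epsilon^{-2}.
$$
Start from $\Delta_0=\delta$ and $w_0=\sqrt{\delta(W+K_0)}$.

We claim that $\delta/2\le\Delta_t\le\delta$ and $w_t\ge\sqrt{\delta(W+\Gamma_t)}$ for all $t$. This holds at $t=0$ because $K_0\ge1$. If it holds before time $t$, then $|a_i|\le\alpha_i\le\delta$ for $i<t$. Thus $\Delta_t\ge\delta-\delta^2$ and $w_t>0$. By (10) and $\mu_i\le1$,
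$$
w_t^2\ge\delta(W+K_0)+2\delta(\Gamma_t-1-n_t)-4\delta n_t\ge\delta(W+\Gamma_t),
$$
which proves the claim.

Take $M_t=1$. Condition (R2) follows from $|a_t|\le\epsilon s_t/8$ and the bound on $|s_{t+1}-s_t|$. Condition (R3) follows from $w_t\ge1/\epsilon$ and
$$
\Delta_t+|w_ta_t|+s_t\le4\delta=\epsilon\sqrt{\delta/2}.
$$
By (11), $B_t\le2$ on $\mathcal A$, and $B_t\le2+4\delta Wb_t$ elsewhere. Since $\inf_tb_t>0$, scaling gives $B_t\le b_t$ for all $t$. The losses remain bounded away from zero. ∎

### A.6 Proof of Theorem 4

**Part (i).** We alternate fast phases, in which $w_t^2$ grows logarithmically, with slow phases that use up part of this growth.

Start at a large integer time $S_1$, and set
$$
T_j=S_j^2,\qquad S_{j+1}=T_j+\lfloor T_j(\log T_j)/48\rfloor,\qquad \mathcal F=\bigcup_j[S_j,T_j].
$$
Let $\xi_t=(1+\epsilon/8)^{-\operatorname{dist}(t,\mathcal F)}$, and take
$$
z_t=1-2\xi_t,\qquad s_t=2\Delta_t(\xi_t+1/w_t),\qquad w_{S_1}=1/\epsilon,\qquad \Delta_{S_1}=1/(24S_1).
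$$
Then $\Delta_{t+1}=\Delta_t(1-4\pi_t\Delta_t)$ for some $\pi_t\in[\xi_t^2,\,2\xi_t^2+3/w_t^2]$. As long as $w_t\ge1/\epsilon$, we have $w_{t+1}>0$, $\pi_t\le3$ and
$$
4\pi_t\le\Delta_{t+1}^{-1}-\Delta_t^{-1}\le8\pi_t,\qquad \Delta_{t+1}\ge\frac1{24(t+1)}. \tag{12}
$$

On $[S_j,T_j]$ we have $z_t=-1$, so $w_t$ increases. By (10) and (12),
$$
w_{T_j}^2\ge w_{S_j}^2+\tfrac1{12}\log T_j,\qquad \Delta_{T_j}^{-1}\ge4(T_j-S_j)\ge2T_j.
$$
On $[T_j,S_{j+1}]$, the total decrease of $w_t^2$ is at most $4\Delta_{T_j}(S_{j+1}-T_j)\le\frac1{24}\log T_j$. So $w_t^2\ge w_{S_j}^2+\frac1{24}\log T_j$ on this interval. By induction, $w_t\ge1/\epsilon$ for all $t$.

The sum of $\xi_t^2$ over a slow phase is $O(1/\epsilon)$. Summing (12) over that phase gives
$$
\Delta_{S_{j+1}}^{-1}\le24T_j+O(1/\epsilon)+24\cdot\frac{24}{\log T_j}\cdot\frac{T_j\log T_j}{48}=36T_j+O(1/\epsilon).
$$
Since $S_{j+1}/\log S_{j+1}\sim T_j/48$, we obtain $\limsup_tt\Delta_t/\log t\ge1/1728$.

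It remains to check the hypotheses of Lemma 3 with $M_t=1$.

- (R1): $\sum_ts_t\ge\sum_{t\in\mathcal F}1/(12t)=\infty$.
- (R2): We have $|a_t|\le2\Delta_t/w_t\le s_t$ and $|\xi_{t+1}-\xi_t|\le\epsilon\xi_t/8$. Both $w_{t+1}/w_t$ and $\Delta_{t+1}/\Delta_t$ are $1+O(1/S_1)$. Hence $|a_{t+1}-a_t|+|s_{t+1}-s_t|\le(3\epsilon/8+O(1/S_1))s_t$.
- (R3): $\Delta_t+|w_ta_t|+s_t\le6\Delta_t$, and $\Delta_t\le1/(24S_1)$.

So all three hold for large $S_1$, and (11) gives $B_t\le4$. Shift time by $S_1$ and scale with $\varsigma=B/4$. The resulting constant is $1/(16\cdot1728)=1/27648$. ∎

**Part (ii).** We choose $z_t$ so that (7) and (8) are nearly equalities. Put
$$
q=\sqrt p,\qquad \lambda=\frac{1-q}q,\qquad c=\frac{2q}{1+q},\qquad \omega=\frac{1-q}{20}.
$$
Implied constants may now depend on $p$. Let $\mathcal T$ consist of the first $\lceil p(2j+1)\rceil$ integers of each block $[j^2,(j+1)^2)$, $j\ge1$. For $t\ge1$, take
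$$
z_t=\max\{-1/\lambda,\ 1-t^{-1/4}\operatorname{dist}(t,\mathcal T)\},\qquad
s_t=\frac{2t^{-\omega}\Delta_t}{w_t},\qquad M_t=\max\{1,1/\lambda\}\,t^\omega.
$$

Since $\operatorname{dist}(t,\mathcal T)=O(\sqrt t)$, we have $|z_{t+1}-z_t|=O(t^{-1/4})$. There are $pt+O(\sqrt t)$ indices $i<t$ with $z_i=1$. All but $O(t^{3/4})$ of the others have $z_i=-1/\lambda$. Therefore
$$
\sum_{i<t}z_i=-qt+O(t^{3/4}),\qquad \sum_{i<t}z_i^2=\frac{2q^2}{1-q}\,t+O(t^{3/4}). \tag{13}
$$

With $X_t=w_t^2/(2\Delta_t)$, the recursions become
$$
\frac{w_{t+1}}{w_t}=1-\frac{z_t}{X_t},\qquad \frac{\Delta_{t+1}}{\Delta_t}=1-\frac{2(z_t^2+t^{-2\omega})}{X_t}. \tag{14}
$$
When $X_t$ is at least a suitable constant $X_*$, both ratios are at least $\frac12$, and
$$
X_{t+1}-X_t=2(z_t^2-z_t+t^{-2\omega})+O(1/X_t).
$$
By (13), the main terms sum to $\chi t+O(t^{1-2\omega})$, where $\chi=2q(1+q)/(1-q)$. In particular, their sum over $i<t$ is at least $\chi t/2-C$ for a constant $C$.

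Enlarge $X_*$ so that each error term is at most $\chi/4$ in absolute value. Start with $\Delta_1=1$ and $X_1=X_*+C$. By induction, $X_t\ge X_*+\chi t/4$. The error terms then sum to $O(\log t)$, so
$$
X_t=\chi t+O(t^{1-2\omega}),\qquad X_t^{-1}=(\chi t)^{-1}+O(t^{-1-2\omega}).
$$
Taking logarithms in (14) and summing by parts with (13) gives
$$
\log\Delta_t=-\frac2\chi\sum_{i<t}\frac{z_i^2}i+O(1)=-c\log t+O(1).
$$
Thus $\Delta_t=\Theta(t^{-c})$, $w_t=\Theta(t^{(1-c)/2})$ and $s_t=\Theta(t^{-\omega-(1+c)/2})$.

Note that $(1-c)/2>5\omega$ and $3\omega<1/4$. We check the hypotheses of Lemma 3 for large $t$.

- (R1): $\sum_ts_t=\infty$, because $\omega+(1+c)/2<1$.
- (R2): We have $|a_t|\le M_ts_t$ and $M_{t+1}-M_t\to0$. Also $|a_{t+1}-a_t|+|s_{t+1}-s_t|=O(t^{\omega-1/4})s_t=o(s_t/M_t^2)$.
- (R3): $M_t^4=o(w_t)$, and $\Delta_t+|w_ta_t|+M_ts_t=O(\Delta_t)=o(\sqrt{\Delta_t})$.

All three conditions therefore hold from some perfect square onward. Make that square time zero. By (11), $B_t\le2$ on the shifted set $\mathcal T$. Each block begins with its elements of $\mathcal T$, so at least $pt$ of the first $t$ times belong to this set. Scaling with $\varsigma=B/2$ completes the proof. ∎

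### A.7 Proof of Theorem 5

We first show by induction that $\Phi_t(\theta_t)\le\Lambda_t\le\Lambda_0$. At $t=0$ this follows from $\|w_0\|\le D$. If it holds at time $t$, the descent lemma gives
$$
\Lambda_{t+1}\le\Phi_t(\theta_t)-\tfrac\eta2\|\nabla\Phi_t(\theta_t)\|^2\le\Lambda_t. \tag{15}
$$
Hence $\Phi_{t+1}(\theta_{t+1})\le\Phi_t(\theta_{t+1})=\Lambda_{t+1}$, completing the induction.

Let $t$ be aligned. Choose $\beta$ with $J(\theta_t)\beta=y^*$ and $\|\beta\|\le D$. Write $\nu=(w_t,0)$ and $\mu=\Lambda_t/D^2\ge0$. Lemma 1, with $\gamma=1$, gives
$$
\langle\nu-\beta,\nabla\Phi_t(\theta_t)\rangle\ge\Phi_t(\theta_t)-\mathcal L^*-\tfrac\mu2\|\beta\|^2+\tfrac\mu2\|\nu-\beta\|^2.
$$
Multiplying by $2\mu$ and completing the square yields
$$
\|\nabla\Phi_t(\theta_t)\|^2\ge2\mu\big(\Phi_t(\theta_t)-\mathcal L^*-\Lambda_t/2\big).
$$
Insert this in (15), and use $\eta\mu\le1$ and $\Phi_t(\theta_t)\le\Lambda_t$. We obtain
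$$
\Lambda_{t+1}\le\Lambda_t-\frac{\eta\Lambda_t}{2D^2}(\Lambda_t-2\mathcal L^*).
$$

The sequence $r_t=\Lambda_t-2\mathcal L^*$ is nonincreasing and satisfies $r_t\le\Lambda_t$. If $r_T>0$, then $1/r_t$ increases by at least $\eta/(2D^2)$ at each aligned $t<T$. In every case, $r_T\le2D^2/(\eta N_T)$. Since $\mathcal L(\theta_T)\le\Lambda_T$, the theorem follows. ∎
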